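\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assn}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of the Late Fusion Error Bound\\ for Semiparametric Multi-task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
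\maketitle

\begin{abstract}
Studies that cannot exchange raw data can still borrow strength by fusing local summaries.
Bhattacharya, Chen and Liang stated an error bound for such a late fusion estimator in
semiparametric models with outlier tasks. We give a short, self-contained proof. Averaging the
first-order conditions produces one task whose estimate equals the common center, and this forces
all similar tasks onto the center. The rest is Taylor's theorem and two moment bounds. The printed
statement omits a tail condition and the dependence of its constants on the Jacobians, and we show
that it is false without them. With the regularity conditions and constants made explicit, we obtain
the stated rates for every outlier fraction, every degree of similarity and the full range of
numbers of tasks, with one term fewer in the remainder.
\end{abstract}

\section{Introduction}\label{sec:intro}

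Hospitals and clinical studies often estimate nearly the same effect from separate samples. Each
site has its own nuisance functions, and a few sites may differ sharply from the rest. A useful way
of combining them should attain the pooled rate when the sites agree and lose little when they do
not.

Bhattacharya, Chen and Liang~\cite{BCL} proposed such a method by joining double machine
learning~\cite{DML} to the fusion penalty of Duan and Wang~\cite{DW}. Consider $K$ tasks with $n$
observations each. Suppose that the parameters $\theta_k$ of the tasks in a set $S$ lie within
$\delta$ of a common point, and that at most $\varepsilon K$ tasks are outside $S$. Their main
result \cite[Theorem~3.1]{BCL} asserts that, for $\log K=o(n)$ and penalty level
$\lambda=C(\sqrt{(\log K)/n}+\rho_n)$,
\begin{align}
\max_{k\in S}\|\hat\theta_k-\theta_k\|
 &\le \OP\Big(\frac1{\sqrt{nK}}+\rho_n\Big)
 +\frac{6}{1-\varepsilon}\min\Big\{3\delta,\frac{2\lambda}5\Big\}+2\varepsilon\lambda,
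 \label{eq:src1}\\
\max_{k\in[K]}\|\hat\theta_k-\theta_k\|
 &=\OP\Big(\sqrt{\frac{\log K}{n}}+\rho_n\Big).\label{eq:src2}
\end{align}
Here $\rho_n=r_n+\delta_\theta^2+r_n'\delta_\theta$, where $r_n$ bounds the bias caused by nuisance
estimation, $\delta_\theta$ bounds the error of the initial estimators, and $r_n'\ge0$ is an $L^2$
modulus of continuity of the score.

The established route to bounds of this form is due to Duan and Wang~\cite{DW}. One eliminates the
task variables, which turns each loss into an infimal convolution with the norm. One then shows that
these convolutions agree with the original losses near an auxiliary pooled estimator. Finally, a
perturbation lemma for convex minimizers restores the outliers. The same scheme appears in Lam et
al.~\cite[Lemmas~B.1 and~B.2]{LWWZ} and, with explicit Huber losses, in Liu and
Weng~\cite[Section~9.2.2]{LW}. Recent variants change the penalty: Kim~\cite{Kim} weights it by the
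design, and Chen and Mukherjee~\cite{CM} fuse pairs of tasks. The proof in~\cite{BCL} is deferred to
a supplement that was not available to us, so the route just described is our point of comparison.

We work at the actual minimizer instead. The gradients of the losses there sum to zero, and each has
norm at most $\lambda$. Hence some task in $S$ has a small gradient in the direction in which the
center is displaced. One chain of inequalities shows that the estimate for this task coincides with
the center, and monotonicity of the gradients extends the conclusion to all of $S$.

Several ingredients are borrowed. The crude bound valid for all tasks, the fact that similar tasks
fuse exactly, and the division of the analysis into these two regimes come from~\cite{DW}. Testing a
first-order condition along the displacement of the center is familiar from the analysis of the
geometric median~\cite{Minsker}. On the statistical side we use the one-step
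expansion~\cite[Section~5.7]{vdV}, conditioning on the training folds~\cite{DML}, Landau's bound on
a derivative~\cite{Landau}, and the exponential-moment bound for a
maximum~\cite[Section~2.5]{BLM}. Each is derived where it is needed. What we believe to be new is
the reduction to a single task.

\medskip\noindent\textbf{Summary of contributions.}
\begin{enumerate}
\item[(i)] We prove exact fusion directly from three first-order relations
(Lemma~\ref{lem:fusion}), with no infimal convolution, auxiliary estimator or perturbation lemma.
\item[(ii)] We control the local summaries without empirical process theory
(Lemma~\ref{lem:local}). The entropy condition of~\cite{BCL} and the term $r_n'\delta_\theta$ are
not needed. The resulting Theorem~\ref{thm:main} gives the rates in
\eqref{eq:src1}--\eqref{eq:src2} for all $\varepsilon\in[0,1)$, all $\delta\ge0$ and all $K\ge2$
with $\log K=o(n)$.
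\item[(iii)] Our statement differs from the printed one in two respects. We spell out regularity
conditions on the score, including a tail condition (Assumption~\ref{as:reg}). We also multiply the
last two terms of \eqref{eq:src1} by an explicit constant determined by the Jacobians, and give
conditions under which it equals one (Corollary~\ref{cor:printed}). Neither the tail condition nor
this constant can be omitted (Proposition~\ref{prop:examples}).
\end{enumerate}

Section~\ref{sec:method} recalls the estimator, Section~\ref{sec:theory} states the results, and
Section~\ref{sec:diss} comments on their scope. All proofs are in the Supplementary Material
included below.

\section{Methods}\label{sec:method}

\subsection{General framework}

The observations $Z_{k,i}$, $k\in[K]$, $i\in[n]$, are independent, and identically distributed
within each task. Task $k$ has a parameter $\theta_k\in\Theta_k\subseteq\R^d$ and a nuisance
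parameter $\eta_k\in\Lambda_k$. For an $\R^d$-valued score $m$, write
$M_k(\theta,\eta)=\E\,m(Z_{k,1},\theta,\eta)$. The parameters satisfy $M_k(\theta_k,\eta_k)=0$.

The symbol $\nabla$ denotes the derivative in $\theta$, and $\|\cdot\|$ is the Euclidean or operator
norm. Limits are taken as $n\to\infty$ with $d$ fixed. The number of tasks $K\ge2$, their laws, and
the nonrandom sets $\Theta_k,\Lambda_k$ may depend on $n$.

\subsection{Late fusion of the parametric components}

We follow the implementation in \cite[Remark~2.2 and Section~2.3]{BCL}. Split $[n]$ into a fixed
number $V$ of folds $I_1,\dots,I_V$, as equal in size as possible. The initial estimators
$\tilde\theta_k^{(j)},\tilde\eta_k^{(j)}$ are arbitrary functions of the observations, from any of
the tasks, whose index lies outside $I_j$. For $i\in I_j$, let $m_{k,i}$ and $H_{k,i}$ be the values
of $m$ and $(\nabla m+\nabla m^\top)/2$ at $(Z_{k,i},\tilde\theta_k^{(j)},\tilde\eta_k^{(j)})$. The
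local loss is
\[
\ell_k(u)=\frac1n\sum_{j=1}^V\sum_{i\in I_j}
\Big\{m_{k,i}^\top u+\frac12(u-\tilde\theta_k^{(j)})^\top H_{k,i}(u-\tilde\theta_k^{(j)})\Big\}.
\]
Since the sample sizes are equal, the tasks receive unit weights. The late fusion estimator is any
solution
\begin{equation}\label{eq:program}
(\hat\theta_0,\dots,\hat\theta_K)\in
\operatorname*{argmin}_{u_0,\dots,u_K\in\R^d}\ \sum_{k=1}^K\big\{\ell_k(u_k)+\lambda\|u_k-u_0\|\big\}.
\end{equation}
For the analysis we write $\nabla\ell_k(u)=g_k+W_k(u-\theta_k)$, where
\begin{equation}\label{eq:summaries}
W_k=\frac1n\sum_{i=1}^nH_{k,i},\qquad
g_k=\frac1n\sum_{j=1}^V\sum_{i\in I_j}\big\{m_{k,i}-H_{k,i}(\tilde\theta_k^{(j)}-\theta_k)\big\}.
\end{equation}

\section{Theoretical results}\label{sec:theory}

\subsection{Main results}

The first two assumptions are taken from~\cite{BCL}.

\begin{assn}[Task similarity]\label{as:sim}
For some $\varepsilon\in[0,1)$, $\delta\ge0$, $\theta_0\in\R^d$ and $S\subseteq[K]$, we have
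$|S^c|\le\varepsilon K$ and $\|\theta_k-\theta_0\|\le\delta$ for all $k\in S$.
\end{assn}

\begin{assn}[Jacobians and initial estimators]\label{as:first}
The eigenvalues of $J_k=\nabla M_k(\theta_k,\eta_k)$ lie in a fixed interval
$[c_0,c_1]\subset(0,\infty)$. With probability tending to one, $\tilde\eta_k^{(j)}\in\Lambda_k$ for
all $k,j$. For some sequences $0<\tau_n\le\delta_n\to0$,
\[
r_n:=\max_k\sup_{\theta\in\Theta_k,\ \eta\in\Lambda_k}\|M_k(\theta,\eta)-M_k(\theta,\eta_k)\|
\le\delta_n\tau_n,
\qquad
\max_{k,j}\|\tilde\theta_k^{(j)}-\theta_k\|\le\delta_\theta=\oP(1).
\]
\end{assn}

We do not use the other hypotheses of~\cite{BCL} on entropy, global identification, the variance of
the score, $r_n'$, or the speed at which $\delta_n$ vanishes. Neyman orthogonality matters only
because it makes $r_n$ small. We do use the following conditions, which are not stated there.

\begin{assn}[Regularity]\label{as:reg}
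Each $\Theta_k$ contains a nonrandom closed ball $B_k$ centered at $\theta_k$, of radius at least
$\tau_n$, and with probability tending to one $\tilde\theta_k^{(j)}\in B_k$ for all $k,j$. There are
constants $L,\sigma$ such that the following hold for all $k$, $\theta\in B_k$ and
$\eta\in\Lambda_k$.
\begin{enumerate}
\item[(i)] $\nabla M_k(\theta,\eta)=\E\,\nabla m(Z_{k,1},\theta,\eta)$, this matrix is $L$-Lipschitz
in $\theta$, and $J_k$ is symmetric.
\item[(ii)] Every entry $X$ of $m(Z_{k,1},\theta,\eta)$ and of $\nabla m(Z_{k,1},\theta,\eta)$ is
sub-exponential: $\E e^{t(X-\E X)}\le e^{\sigma^2t^2}$ for $|t|\le1/\sigma$. If $K$ is bounded, we
require only the consequence $\operatorname{Var}X\le2\sigma^2$.
\end{enumerate}
\end{assn}

Part (i) is a uniform version of the twice differentiability assumed in~\cite{BCL}. Symmetry is what
allows $J_k$ to be the Hessian of a loss. Part (ii) produces the factor $\sqrt{\log K}$.

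\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sim}--\ref{as:reg} hold with $\log K=o(n)$. Put $\kappa=c_1/c_0$ and
$e_n=r_n+\delta_\theta^2$. For every $\gamma>0$ there is a constant
$C_0=C_0(\gamma,c_0,c_1,L,\sigma,d,V)$ with the following property. If
$\lambda\ge C_0(\sqrt{(\log K)/n}+e_n)$, then \eqref{eq:program} has a solution with probability
tending to one, and every solution satisfies
\begin{align}
\max_{k\in S}\|\hat\theta_k-\theta_k\|
&\le\OP\Big(\frac1{\sqrt{nK}}+e_n\Big)
+\frac{1+\gamma}{c_0}\min\Big\{\lambda,\ (1+\kappa)c_1\delta
+\frac{\kappa\varepsilon\lambda}{1-\varepsilon}\Big\},\label{eq:good}\\
\max_{k\in[K]}\|\hat\theta_k-\theta_k\|
&\le\OP\Big(\frac1{\sqrt{nK}}\Big)+\frac{1+\gamma}{c_0}\,\lambda.\label{eq:all}
\end{align}
\end{theorem}

Since $e_n\le\rho_n$, the bounds in the form of~\cite{BCL} follow by comparing constants.

\begin{corollary}\label{cor:printed}
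Under the assumptions of Theorem~\ref{thm:main}, fix
\[
A>A_0:=\max\Big\{\frac{\kappa(1+\kappa)}{18},\ \frac{1+\kappa}{2c_0}\Big\},
\]
and let $\lambda=C(\sqrt{(\log K)/n}+\rho_n)$ for a sufficiently large constant $C$. Then
\eqref{eq:src2} holds, and
\begin{equation}\label{eq:printed}
\max_{k\in S}\|\hat\theta_k-\theta_k\|\le\OP\Big(\frac1{\sqrt{nK}}+\rho_n\Big)
+A\Big[\frac{6}{1-\varepsilon}\min\Big\{3\delta,\frac{2\lambda}5\Big\}+2\varepsilon\lambda\Big].
\end{equation}
In particular, \eqref{eq:src1} holds as printed when $A_0<1$. It also holds as printed in the
normalized case $c_0=c_1=1$, where $A_0=1$, if $\varepsilon$ is bounded away from $1/2$.
\end{corollary}

\begin{remark}[Outlier tasks]
The proof of \eqref{eq:good} uses no property of the losses outside $S$ except differentiability.
Thus \eqref{eq:good} holds for any solution of \eqref{eq:program} even if
Assumptions~\ref{as:first} and~\ref{as:reg} are imposed, and $r_n$ is computed, only over $k\in S$.
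This is the refinement described in \cite[Remark~3.1]{BCL}.
\end{remark}

\begin{remark}[In-sample initial estimators]
Suppose that, with probability tending to one, the averages of
$\nabla m(Z_{k,i},\cdot,\tilde\eta_k^{(j)})$ over $i\in I_j$ are all symmetric and $L$-Lipschitz on
$B_k$. Then $\tilde\theta_k^{(j)}$ may depend on all the data. Indeed, replacing it by $\theta_k$ in
\eqref{eq:summaries} changes $W_k$ by at most $L\delta_\theta$ and $g_k$ by at most
$L\delta_\theta^2/2$. Lemma~\ref{lem:local} applies after this replacement, so its conclusions, and
with them Theorem~\ref{thm:main}, remain valid.
\end{remark}

\subsection{Example: location model}\label{sec:example}

A scalar model shows why the printed statement has to be amended. For $c\in(0,1]$, let
\[
Z_{k,i}=c\theta_k+\zeta_{k,i},\qquad m(Z,\theta,\eta)=c\theta-Z+\eta,\qquad
\Theta_k=[-2,2],\qquad\Lambda_k=[-1/n,1/n],
\]
where $\theta_k\in\{0,1\}$, $\eta_k=\tilde\eta_k^{(j)}=0$, and the noise is i.i.d.\ and symmetric
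with finite variance at least one. The estimator does not depend on $\tilde\theta_k^{(j)}$, so we
may take $\delta_\theta=0$. Choose $\tau_n=n^{-1/2}\log n$ and $\delta_n=n^{-1/4}$. Then $J_k=c$,
$r_n=\rho_n=1/n$ and $r_n'\le\tau_n+1/n$. The derivative of $M_k$ in any nuisance direction
$\eta-\eta_k$ is at most $1/n$ in absolute value, and for fixed $\eta$ the scores form a
one-parameter shift family. Hence all hypotheses of \cite[Theorem~3.1]{BCL} hold for large $n$, with
$\nu=4$ there, whenever $\log K=o(n)$.

\begin{prop}\label{prop:examples}
Fix any $C>0$ and let $\lambda=C(\sqrt{(\log K)/n}+1/n)$.
\begin{enumerate}
\item[(i)] Let the noise be standard normal and let $K=n$ be a multiple of four. Set $\theta_k=1$
for $\varepsilon K$ tasks and $\theta_k=0$ on the remaining set $S$, so that $\delta=0$. Then
\eqref{eq:src1} fails for $(c,\varepsilon)=(1/4,1/4)$ and for $(c,\varepsilon)=(1,1/2)$.
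\item[(ii)] Let $c=1$, $\theta_k=0$ for all $k$, $K=\lceil\exp(n^{2/3})\rceil$ and
$\Prob(|\zeta_{k,i}|>x)=e^{-\sqrt x}$. Then \eqref{eq:src1} and \eqref{eq:src2} both fail, although
the score has moments of every order.
\end{enumerate}
\end{prop}

\section{Discussion}\label{sec:diss}

The analysis of late fusion separates into two short parts. The optimization step needs only bounds
on the Hessians, on the largest gradient, and on the average gradient over the similar tasks. The
semiparametric model serves only to supply these three bounds.

We have treated the main theorem of~\cite{BCL} and make no claim about its later results on fusing
nuisance estimators. We also do not claim that the dependence on $\kappa$ in \eqref{eq:good} is
optimal. Lemma~\ref{lem:fusion} is dimension free, but the admissible $\lambda$ grows with $d$.
Tian, Li and Avella Medina~\cite{TLA} show that penalties of this type can suffer an outlier error
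of order $\varepsilon\sqrt{d/n}$.

\appendix
\section{Supplementary Material: proofs}

Throughout, put
\[
g=\max_{k\in[K]}\|g_k\|,\qquad \bar g=\frac1{|S|}\sum_{k\in S}g_k,\qquad
q=\frac{|S^c|}{|S|}\le\frac{\varepsilon}{1-\varepsilon}.
\]

\subsection{The fusion step}

\begin{lemma}\label{lem:fusion}
Let Assumption~\ref{as:sim} hold, let $\lambda>0$, and suppose that $aI\preceq W_k\preceq bI$ for
all $k$, where $a>0$. Then \eqref{eq:program} has a solution, and every solution has the following
properties.
\begin{enumerate}
\item[(i)] $a\|\hat\theta_k-\theta_k\|\le\lambda+\|g_k\|$ for all $k\in[K]$.
\item[(ii)] Put $h=g+b\delta$. If
\begin{equation}\label{eq:cond}
h+\frac ba\,(h+q\lambda)<\lambda,
\end{equation}
then $\hat\theta_k=\hat\theta_0$ and
$a\|\hat\theta_k-\theta_k\|\le\|\bar g\|+(a+b)\delta+q\lambda$ for all $k\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The objective is continuous and coercive, so a minimizer exists. Let
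$s_k=\nabla\ell_k(\hat\theta_k)$. The objective cannot decrease when we translate all the variables
together, move $\hat\theta_k$ in an arbitrary direction, or move $\hat\theta_k$ toward
$\hat\theta_0$. To first order, these three moves give
\begin{equation}\label{eq:foc}
\sum_{k=1}^Ks_k=0,\qquad\|s_k\|\le\lambda,\qquad
\ip{s_k}{\hat\theta_0-\hat\theta_k}\ge\lambda\|\hat\theta_0-\hat\theta_k\|.
\end{equation}
Part (i) follows from $W_k(\hat\theta_k-\theta_k)=s_k-g_k$.

For (ii), choose the origin at $\theta_0$, so that $\|\nabla\ell_k(0)\|\le h$ for $k\in S$. By
\eqref{eq:foc}, the average $\bar s$ of the $s_k$ over $S$ has norm at most $q\lambda$. Hence some
$l\in S$ satisfies $\ip{s_l}{\hat\theta_0}\le q\lambda\|\hat\theta_0\|$. Since \eqref{eq:cond}
implies $q<1$,
\[
a\|\hat\theta_l\|^2-h\|\hat\theta_l\|
\;\le\;\ip{s_l}{\hat\theta_l}
\;\le\;q\lambda\|\hat\theta_0\|-\lambda\|\hat\theta_0-\hat\theta_l\|
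\;\le\;q\lambda\|\hat\theta_l\|.
\]
Thus $a\|\hat\theta_l\|\le h+q\lambda$, and \eqref{eq:cond} gives
\[
\|\nabla\ell_k(\hat\theta_l)\|\le h+b\|\hat\theta_l\|<\lambda\qquad\text{for every }k\in S.
\]
For $k=l$ this says that $\|s_l\|<\lambda$, so $\hat\theta_l=\hat\theta_0$ by the last relation in
\eqref{eq:foc}. For any $k\in S$, the same relation and $W_k\succeq0$ yield
\[
\lambda\|\hat\theta_0-\hat\theta_k\|\le\ip{s_k}{\hat\theta_0-\hat\theta_k}
\le\ip{\nabla\ell_k(\hat\theta_0)}{\hat\theta_0-\hat\theta_k}.
\]
As $\|\nabla\ell_k(\hat\theta_0)\|<\lambda$, we conclude that $\hat\theta_k=\hat\theta_0$. Finally,
averaging $W_k\hat\theta_0=s_k-g_k+W_k\theta_k$ over $S$ gives
$a\|\hat\theta_0\|\le q\lambda+\|\bar g\|+b\delta$. Together with $\|\theta_k\|\le\delta$, this
proves (ii).
\end{proof}

\subsection{The local summaries}

\begin{lemma}\label{lem:local}
Under the assumptions of Theorem~\ref{thm:main}, $\max_k\|W_k-J_k\|=\oP(1)$. Moreover, for a
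constant $C_1=C_1(L,\sigma,d,V)$,
\[
g\le C_1\Big(\sqrt{\frac{\log K}n}+e_n\Big)+\OP\Big(\frac1{\sqrt{nK}}\Big),\qquad
\|\bar g\|=\OP\Big(\frac1{\sqrt{n|S|}}+e_n\Big).
\]
\end{lemma}

\begin{proof}
Both $g_k$ and $W_k$ are convex combinations of $V$ averages over single folds. It therefore
suffices to treat one fold, of size $N\sim n/V$. We keep the same notation for its averages, drop
the index $j$, and put $x_k=\tilde\theta_k-\theta_k$. Condition on the observations outside this
fold in all tasks, and let $\E$ denote the conditional expectation. After discarding an event of
vanishing probability determined by those observations, we have $\tilde\theta_k\in B_k$,
$\tilde\eta_k\in\Lambda_k$ and $\|x_k\|\le1$ for all $k$.

\emph{Means.} On $B_k$, the function $f=M_k(\cdot,\tilde\eta_k)-M_k(\cdot,\eta_k)$ is bounded in
norm by $r_n$ and has a $2L$-Lipschitz derivative. Let $t\ge0$ be at most the radius of $B_k$.
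Expanding $f(\theta_k+tv)-f(\theta_k)$ for unit vectors $v$ gives
$t\|\nabla f(\theta_k)\|\le2r_n+Lt^2$. Now $\E W_k-J_k$ is the symmetric part of
$\nabla M_k(\tilde\theta_k,\tilde\eta_k)-J_k$, and the latter matrix is within $L\|x_k\|$ of
$\nabla f(\theta_k)$. Hence
\begin{equation}\label{eq:landau}
t\,\|\E W_k-J_k\|\le2r_n+Lt^2+Lt\|x_k\|.
\end{equation}
Taking $t=\tau_n$ gives $\|\E W_k-J_k\|\le2\delta_n+L\tau_n+L\delta_\theta=\oP(1)$, uniformly in
$k$. Next,
\[
\E g_k=f(\tilde\theta_k)+\big\{M_k(\tilde\theta_k,\eta_k)-J_kx_k\big\}+(J_k-\E W_k)x_k.
\]
The three terms have norms at most $r_n$, $L\delta_\theta^2/2$ and $2r_n+2L\delta_\theta^2$, the
last by \eqref{eq:landau} with $t=\|x_k\|$. Thus $\|\E g_k\|\le3(1+L)e_n$.

\emph{Fluctuations.} Let $p=d+d^2$, and let $\xi_k\in\R^p$ be the centered fold average of the
entries of $m$ and $\nabla m$ at $(Z_{k,i},\tilde\theta_k,\tilde\eta_k)$. Then
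\[
\|W_k-\E W_k\|\le\|\xi_k\|,\qquad\|g_k-\E g_k\|\le2\|\xi_k\|,\qquad
\E\|\xi_k\|^2\le2p\sigma^2/N.
\]
The $g_k$ are conditionally independent, so $\E\|\bar g-\E\bar g\|^2\le8p\sigma^2/(N|S|)$. This
proves the bound on $\bar g$. The other two claims follow once we show that
\begin{equation}\label{eq:max}
\max_k\|\xi_k\|_\infty\le3\sigma\sqrt{(\log K)/N}+\OP\big((nK)^{-1/2}\big).
\end{equation}
For bounded $K$ this is Chebyshev's inequality. In general, take $t=\sqrt{N\log K}/\sigma$. For
large $n$ we have $t/N\le1/\sigma$, so every coordinate $\xi$ of $\xi_k$ satisfies
$\E e^{\pm t\xi}\le e^{\sigma^2t^2/N}=K$. Therefore $Y=K^{-3}\exp(t\max_k\|\xi_k\|_\infty)$ has
$\E Y\le2p/K$. Since $\log Y\le Y$, we have $\max_k\|\xi_k\|_\infty\le(3\log K+Y)/t$, and Markov's
inequality gives \eqref{eq:max}. The moment bounds used here are nonrandom, so the conclusions also
hold unconditionally.
\end{proof}

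\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:printed}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\alpha>0$ put $a=c_0/(1+\alpha)$, $b=(1+\alpha)c_1$ and $\mu=1-\alpha(1+b/a)$. Fix $\alpha$ so
small that $\mu>0$ and $(1+\alpha)^5/\mu\le1+\gamma$, and set $C_0=C_1/\alpha$. By
Lemma~\ref{lem:local}, with probability tending to one $aI\preceq W_k\preceq bI$ for all $k$, and
$g\le\alpha\lambda+R$ with $0\le R=\OP((nK)^{-1/2})$. Lemma~\ref{lem:fusion}(i) gives
\begin{equation}\label{eq:crude}
\max_{k\in[K]}\|\hat\theta_k-\theta_k\|\le\frac{(1+\alpha)\lambda+R}a,
\end{equation}
which proves \eqref{eq:all}.

Put $D=(1+b/a)b\delta+(b/a)q\lambda$, so that \eqref{eq:cond} reads $(1+b/a)g+D<\lambda$. If it
holds, then $q<1$, hence $|S|>K/2$, and Lemma~\ref{lem:fusion}(ii) bounds the error on $S$ by
$(\|\bar g\|+D)/a$. If it fails, then $\mu\lambda\le D+(1+b/a)R$, which we substitute in
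\eqref{eq:crude}. In both cases
\[
\max_{k\in S}\|\hat\theta_k-\theta_k\|\le\OP\Big(\frac1{\sqrt{nK}}+e_n\Big)+\frac{(1+\alpha)D}{\mu a}.
\]
Since $D\le(1+\alpha)^3\{(1+\kappa)c_1\delta+\kappa\varepsilon\lambda/(1-\varepsilon)\}$, this bound
and \eqref{eq:all} together give \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
The bound \eqref{eq:src2} is immediate from \eqref{eq:all}. The bracket in \eqref{eq:printed} is at
least $\min\{18\delta,12\lambda/5\}+2\varepsilon\lambda$, while the last term of \eqref{eq:good} is
at most
\[
(1+\gamma)\Big[\min\Big\{\kappa(1+\kappa)\delta,\frac\lambda{c_0}\Big\}
+\frac\lambda{c_0}\min\Big\{1,\frac{\kappa\varepsilon}{1-\varepsilon}\Big\}\Big].
\]
The second minimum is at most the average of its arguments with weights $\varepsilon$ and
$1-\varepsilon$, namely $(1+\kappa)\varepsilon$. As $A_0\ge1/c_0$, we obtain \eqref{eq:printed} by
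taking $1+\gamma=A/A_0$. If $c_0=c_1=1$, the second minimum equals
$2\varepsilon/(1+|1-2\varepsilon|)$, so any fixed $\gamma>0$ with $\gamma\le|1-2\varepsilon|$ gives
\eqref{eq:src1}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}

\begin{proof}
Let $\bar\zeta_k$ be the average noise in task $k$. The relations \eqref{eq:foc} hold with
$s_k=c(\hat\theta_k-\theta_k)-\bar\zeta_k$, and $\lambda\to0$ in both parts.

(i) With probability tending to one, $|\hat\theta_k-\theta_k|<1/2$ for all $k\in[K]$. If
$\hat\theta_0\le1/2$, then \eqref{eq:foc} gives $s_k=-\lambda$ on $S^c$. If $\hat\theta_0>1/2$, it
gives $s_k=\lambda$ on $S$. Because $|S|\ge|S^c|$ and the $s_k$ sum to zero, this again forces
$s_k=-\lambda$ on $S^c$. In either case the average of the $s_k$ over $S$ is $q\lambda$.

For $(c,\varepsilon)=(1/4,1/4)$, the average of the $\hat\theta_k$ over $S$ is therefore
$4\lambda/3+\OP(1/n)$. The right side of \eqref{eq:src1} is $\lambda/2+\OP(1/n)$, and
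$n\lambda\to\infty$. For $(c,\varepsilon)=(1,1/2)$ we have $q=1$, so $s_k=\lambda$ and
$\hat\theta_k=\lambda+\bar\zeta_k$ for every $k\in S$. The largest of these estimates exceeds
$\lambda+n^{-1/2}$ with probability tending to one, whereas the right side of \eqref{eq:src1} is
$\lambda+\OP(1/n)$.

(ii) By symmetry,
\[
\Prob(\bar\zeta_k\ge1)\ge\Prob(\zeta_{k,1}\ge n)\,\Prob\Big(\sum_{i\ge2}\zeta_{k,i}\ge0\Big)
\ge\frac14e^{-\sqrt n}.
\]
The tasks are independent and $Ke^{-\sqrt n}\to\infty$. So with probability tending to one some task
has $\bar\zeta_k\ge1$, and then $\hat\theta_k\ge1-\lambda$. With $S=[K]$ and
$\varepsilon=\delta=0$, the right sides of \eqref{eq:src1} and \eqref{eq:src2} are both $\oP(1)$.
\end{proof}

\end{document}
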